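\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\lpmln}{LP\textsuperscript{MLN}}
\newcommand{\kmn}{$k$-$m$-$n$}
\newcommand{\nt}{\mathit{not}~}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1.}}

\title{Small Certificates and the Size of Syntactic Conditions\\ for Strongly Equivalent Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong equivalence tells when one group of rules may replace another in every logic program. For ground disjunctive programs in Answer Set Programming (ASP), and for the semi-strong equivalence of \lpmln{}, Zhang, Zhang, Feng and Wang proved that the answer for a tuple of $s$ rules is determined by which of its $8^s-1$ independent sets contain no atom, one atom, or more. In this paper, we strengthen that theorem in the same setting. Firstly, we show that an equivalent tuple needs only $O(s^2)$ of its singleton constraints, and that non-equivalence is certified by at most $s$ atoms once the positions of the tautological rules are fixed. The first bound has the optimal order, and we find the optimal value of the second for every \kmn{} problem. Secondly, we determine the worst-case size of a necessary and sufficient condition on the cardinalities of independent sets. In both formalisms, it is $2^{\Theta(s)}$ for unrestricted formulas and $2^{\Theta(s^2)}$ in conjunctive normal form. In disjunctive normal form, it is $2^{\Theta(s^3)}$ for ASP but $2^{2^{\Theta(s)}}$ for \lpmln{}. Finally, we solve the 2-1-0 problem of \lpmln{}, and we settle whether two facts observed by Zhang et al.\ hold for all \kmn{} problems of \lpmln{}: the first does, and the second does not.
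\end{abstract}

\section{Introduction}

In Answer Set Programming (ASP) \cite{GL}, programs $P$ and $Q$ are strongly equivalent when no added program $R$ separates the stable models of $P\cup R$ from those of $Q\cup R$. This relation justifies local rewriting and hence program simplification \cite{EFTW}. It coincides with equivalence in the logic of Here-and-There (HT) \cite{LPV,Turner}, and the associated consequence relation has a complete inference system \cite{Wong}. For the weighted formalism \lpmln{} \cite{LW}, the corresponding notion is semi-strong equivalence, which has a similar characterization \cite{LL,WSZZ}.

A simplifier would prefer to recognize equivalence from the shape of the rules. Lin and Chen \cite{LC} formulated this task as the \kmn{} problems: find an exact syntactic condition for the strong equivalence of $K\cup M$ and $K\cup N$, where $K$, $M$, $N$ have $k$, $m$, $n$ rules. They solved several small cases for ASP. Zhang, Zhang, Feng and Wang \cite{ZZFW} then gave a general answer for ASP and \lpmln{}. The heads and bodies of the $s=k+m+n$ rules divide the atoms into $8^s-1$ Venn regions, called independent sets. Their main theorem says that equivalence depends only on which of these sets are empty and which are singletons, and that it survives when a set shrinks to a singleton.

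That theorem leads to a search through doubly exponentially many conditions. Zhang et al.\ left the 2-1-0 problem of \lpmln{} unverified, and they asked how the discovered conditions can be simplified. They also asked whether two regularities in their data hold for all \kmn{} problems. We address these questions by finding out how much of the information about independent sets is needed. The work has three parts.

Firstly, we strengthen the main theorem of \cite{ZZFW} (Theorem \ref{thm:main}). Let $\ell=k+\max(m,n)$ if $m,n\geq1$, and let $\ell=k$ otherwise. Among tuples whose tautological rules are in the same positions, non-equivalence is certified by $\ell$ atoms in ASP and by $\ell+1$ atoms in \lpmln{}. Both numbers are optimal for every \kmn{} problem, and the first halves the bound $2\ell$ of Lin and Chen. For an equivalent tuple, all but $O(s^2)$ singleton constraints can be dropped simultaneously, and this order is optimal. For the $k$-1-0 problem, the worst-case number of indispensable singleton constraints is exactly $k-1$ in \lpmln{} and is $2k-O(\sqrt k)$ in ASP.

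Secondly, we construct exact conditions for all \kmn{} problems and prove worst-case lower bounds that match up to a constant factor in the top exponent (Theorem \ref{thm:size}). For \lpmln{}, the disjunctive format used in \cite{ZZFW} is doubly exponential in the worst case, however well it is simplified. For ASP, the same format needs only $2^{\Theta(s^3)}$ terms. In both formalisms, a conjunctive condition can be computed in time $2^{O(s^2)}$, and a formula of depth three and length $2^{O(s)}$ exists.

Thirdly, we give a closed solution of the 2-1-0 problem of \lpmln{}, prove the first regularity in general, and refute the second. We end with a comparison with the approaches of \cite{ZZFW} and \cite{LC}.

\section{Preliminaries}

This section fixes the syntax and semantics, and then recalls independent sets and the theorem to be improved.

\subsection{Syntax}

All programs are finite and ground. A rule $t$ has the form
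\[
h(t)\leftarrow pb(t),\ \nt nb(t),
\]
where the disjunctive head $h(t)$, the positive body $pb(t)$ and the negative body $nb(t)$ are finite, possibly empty, sets of atoms. We write $at(\cdot)$ for the set of atoms of a rule or program, and we put $U(t)=h(t)-nb(t)$. The rule $t$ is \emph{tautological} if $pb(t)$ meets $h(t)\cup nb(t)$. It is \emph{semi-valid} if it is tautological or $U(t)=\emptyset$. The \emph{restriction} $t|W$ is obtained by deleting from $t$ all atoms outside $W$, and programs are restricted rule by rule. The weights of \lpmln{} rules do not affect semi-strong equivalence, so we omit them.

\subsection{Semantics and Strong Equivalences}

For a set $Y$ of atoms, let $P^Y=\{h(t)\leftarrow pb(t)\mid t\in P,\ nb(t)\cap Y=\emptyset\}$, and let $P_Y$ consist of the rules of $P$ that $Y$ satisfies classically. The set $Y$ is a stable model of $P$ in ASP if it is a minimal model of $P^Y$, and in \lpmln{} if it is a minimal model of $(P_Y)^Y$. If $P\cup R$ and $Q\cup R$ have the same stable models for every $R$, then $P$ and $Q$ are \emph{strongly equivalent} (ASP) or \emph{semi-strongly equivalent} (\lpmln{}). We abbreviate both notions by SE. A statement that names neither formalism applies to both.

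A pair $X\subseteq Y$ is an HT-model of $P$ in ASP if $Y\models P$ and $X\models P^Y$, and in \lpmln{} if $X\models(P_Y)^Y$.

\begin{theorem}[{\cite{LPV,Turner}; \cite{LL}, \cite[Lemma 3.11]{WSZZ}}]\label{thm:ht}
In each of the two formalisms, two programs are SE iff they have the same HT-models.
\end{theorem}

We encode $(X,Y)$ by the \emph{valuation} $v$ that is $2$ on $X$, $1$ on $Y-X$, and $0$ elsewhere. With $\max\emptyset=0$ and $\min\emptyset=2$, put
\[
v_h(t)=\max_{a\in h(t)}v(a),\qquad v_+(t)=\min_{a\in pb(t)}v(a),\qquad v_-(t)=\max_{a\in nb(t)}v(a).
\]
Unfolding the definitions, $v$ is an HT-model of $P$ iff it violates no rule of $P$, where $v$ \emph{violates} $t$ if
\begin{align}
&v_-(t)=0 \text{ and } v_h(t)<v_+(t) &&\text{in ASP},\label{eq:asp}\\
&v_-(t)=0,\ v_h(t)=1 \text{ and } v_+(t)=2 &&\text{in \lpmln{}}.\label{eq:mln}
\end{align}
Otherwise $v$ \emph{satisfies} $t$. From now on, $P\models r$ means that every valuation satisfying $P$ satisfies $r$. A tautological rule is never violated. In \lpmln{}, the same holds for every semi-valid rule.

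\subsection{Independent Sets}

A \emph{\kmn{} tuple} $T=\langle K,M,N\rangle$ consists of lists of $k$, $m$ and $n$ rules. As in \cite{ZZFW}, repetitions are allowed, and rules are counted by position. We assume $m+n\geq1$ and put $s=k+m+n$. The tuple is SE if $K\cup M$ and $K\cup N$ are SE.

The \emph{goals} of $T$ are the pairs $(K\cup N,r)$ for $r\in M$ and $(K\cup M,r)$ for $r\in N$. A goal $(P,r)$ \emph{holds} if $P\models r$. By Theorem \ref{thm:ht}, $T$ is SE iff all its goals hold. The largest value of $|P|$ in a goal is the number $\ell$ of the introduction, and $\ell\leq s-1$.

The \emph{role} of an atom in a rule is the number in $\{0,\dots,7\}$ obtained by adding $4$ for membership in the head, $2$ for the positive body, and $1$ for the negative body. The \emph{type} of an atom in $T$ is the string of its $s$ roles. For each of the $8^s-1$ non-zero types $\tau$, the \emph{independent set} $I_\tau(T)$ consists of the atoms of type $\tau$. Read in octal, $\tau$ is the name used in \cite{ZZFW}. Let $IS_n(T)$ and $IS_s(T)$ be the sets of types with $|I_\tau(T)|\geq1$ and $|I_\tau(T)|=1$, respectively. If these two sets agree, $T$ is a \emph{singleton tuple}. Distinct atoms of the same type are \emph{twins}.

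\begin{theorem}[{\cite[Section 4.1]{ZZFW}}]\label{thm:old}
Let $T$ and $T'$ be \kmn{} tuples with $IS_n(T')=IS_n(T)$ and $IS_s(T)\subseteq IS_s(T')$. If $T$ is SE, so is $T'$. In particular, if also $IS_s(T)=IS_s(T')$, then $T$ is SE iff $T'$ is.
\end{theorem}

\section{Independent Sets and Small Certificates}

In this section, we first normalize the valuations that refute a goal. We then bound the certificates of non-equivalence and of equivalence, combine the bounds into the main theorem, and examine their optimality.

\subsection{Countermodels}

\begin{definition}[Countermodels]
Let $r$ be a non-tautological rule. The set of \emph{admissible values} of an atom $a$ is
\[
D_r(a)=\begin{cases}
\{2\}&\text{if }a\in pb(r),\\
\{0\}&\text{if }a\in nb(r),\\
\{0,1\}&\text{if }a\in U(r),\\
\{0,1,2\}&\text{otherwise.}
\end{cases}
\]
The \emph{default value} of $a$ is $\min D_r(a)$, which is never $1$. A valuation is \emph{admissible} if all its values are. A \emph{countermodel} of $(P,r)$ is an admissible valuation that satisfies $P$ and, in \lpmln{}, gives the value $1$ to some atom of $U(r)$.
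\end{definition}

\begin{definition}[Securing]
An atom $a$ with value $x$ \emph{secures} a rule $t$ if $a\in nb(t)$ and $x\geq1$, or $a\in h(t)$ and $x=2$, or $a\in pb(t)$ and $x=0$. In \lpmln{}, it also secures $t$ if $a\in pb(t)$ and $x=1$.
\end{definition}

A secured rule is satisfied, whatever the other values are. In \lpmln{}, a rule is violated iff it is not secured and has a head atom of value $1$.

Part (ii) of the next lemma is a one-goal form of the monotonicity property in \cite[Section 4.3]{ZZFW}.

\begin{lemma}\label{lem:ext}
Let $r$ be non-tautological.
(i) $P\not\models r$ iff $(P,r)$ has a countermodel.
(ii) If $P|W\not\models r|W$ for some set $W$, then $P\not\models r$.
\end{lemma}

\begin{proof}
(i) A countermodel violates $r$ by \eqref{eq:asp} and \eqref{eq:mln}. Conversely, let $v$ satisfy $P$ and violate $r$. If $v_+(r)=2$, then $v$ is a countermodel. Otherwise we are in ASP, with $v_+(r)=1$ and $v_h(r)=v_-(r)=0$. Change every value $1$ to $2$. This map is monotone and fixes $0$ and $2$, so the new valuation still satisfies $P$. It is also admissible.

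(ii) Take a countermodel of $(P|W,r|W)$ and give each atom outside $W$ its default value for $r$. The result $v$ is admissible for $r$ and violates $r$. Suppose that it violates some $t\in P$. Passing from $t$ to $t|W$ cannot increase $v_h$ or $v_-$, cannot decrease $v_+$, and removes no atom of value $1$. So $v$ violates $t|W$, a contradiction.
\end{proof}

The two functions below express our bounds:
\[
w(x)=\begin{cases}x&\text{in ASP},\\ x+1&\text{in \lpmln{}},\end{cases}
\qquad
c(x)=\begin{cases}\max(2x-1,0)&\text{in ASP},\\ \max(x-1,0)&\text{in \lpmln{}}.\end{cases}
\]

\subsection{Certificates of Non-Equivalence}

\begin{lemma}\label{lem:wit}
Let $(P,r)$ be a goal that fails, and let $W$ be inclusion-minimal with $P|W\not\models r|W$. Then $|W|\leq w(|P|)$. The set $W$ contains no three atoms of one type and at most $\lfloor|P|/2\rfloor$ pairs of twins. In \lpmln{}, at least $|W|$ of the $|P|+1$ rules $t$ of the goal satisfy $U(t)\cap W\neq\emptyset$.
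\end{lemma}

\begin{proof}
Replace all rules by their restrictions to $W$. The rule $r$ is not tautological, so there is a countermodel $v$. If three atoms had the same type, deleting one with the median value would preserve $v_h$, $v_+$ and $v_-$ of every rule, against the minimality of $W$.

\textbf{Case 1: ASP.} Choose $v$ with the fewest values $1$ on $W$. We assign a rule $t_a\in P$ to each $a\in W$.

If $v(a)\neq1$, the minimality of $W$ gives a rule $t_a$ that $v$ violates once $a$ is deleted. Deleting an atom of value $0$ can change only $v_+$, and deleting one of value $2$ can change only $v_h$ and $v_-$. Hence $a$ secures $t_a$. If $v(a)=1$, lowering this value to $0$ gives an admissible valuation. By the choice of $v$, it violates some rule $t_a$. In both situations, no atom other than $a$ secures $t_a$ under $v$.

Suppose that $t_a=t_b=t$ with $a\neq b$. Then neither atom secures $t$, so both have value $1$ and lie outside $nb(t)$. Let $v'$ be $v$ with $a$ lowered to $0$. We have $v_-(t)=v'_-(t)=0$, and therefore
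\[
v'_h(t)<v'_+(t)\leq v_+(t)\leq v_h(t).
\]
Thus $a\in h(t)$, and all other head atoms of $t$ have value $0$. By symmetry $b\in h(t)$, which contradicts $v(b)=1$. So $a\mapsto t_a$ is injective and $|W|\leq|P|$. The bound on twins follows.

\textbf{Case 2: \lpmln{}.} Fix $u\in U(r)$ with $v(u)=1$. For each $a\in W-\{u\}$, minimality gives a rule $t_a\in P$ that $v$ violates once $a$ is deleted. Then $U(t_a)$ contains an atom of value $1$, and no atom other than $a$ secures $t_a$. Since $v$ satisfies $t_a$, the atom $a$ does secure it. Hence the rules $t_a$ are distinct, and $|W|\leq|P|+1$. These rules together with $r$ prove the last claim.

A twin $a$ of $u$ would have value at most $1$, so it would secure $t_a$ through $pb(t_a)$ or $nb(t_a)$. Then $u$ would secure $t_a$ as well, which is impossible. So all pairs of twins lie in $W-\{u\}$.
\end{proof}

\subsection{Certificates of Equivalence}

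We use the matching argument behind Tarsi's lemma, which states that a minimally unsatisfiable CNF has more clauses than variables \cite{AL}. Kullmann \cite{Kullmann} develops it for non-Boolean variables. The following form suffices.

\begin{lemma}\label{lem:hall}
Let $G$ be a finite non-empty set, and attach a finite set $V(g)$ to each $g\in G$. Write $V(G')=\bigcup_{g\in G'}V(g)$. If $|V(G)|\geq|G|$, there are $G'\subsetneq G$ and an injection $\phi$ on $G-G'$ with $\phi(g)\in V(g)-V(G')$ for all $g\in G-G'$.
\end{lemma}

\begin{proof}
Let $G'$ be a smallest subset maximizing $|G'|-|V(G')|$. The empty set does at least as well as $G$, so $G'\neq G$. Maximality gives $|V(F)-V(G')|\geq|F|$ for every $F\subseteq G-G'$. Hall's marriage theorem now yields $\phi$.
\end{proof}

\runin{Certificates in \lpmln{}}
Here only atoms outside the entailed rule need singleton constraints.

\begin{lemma}\label{lem:mln}
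In \lpmln{}, let $(P,r)$ be a goal that holds in $T$, with $r$ non-tautological. There is $\Sigma\subseteq IS_s(T)$ with $|\Sigma|\leq c(|P|)$ such that the corresponding goal holds in every \kmn{} tuple $T'$ with $IS_n(T')\subseteq IS_n(T)$ and $|I_\tau(T')|\leq1$ for all $\tau\in\Sigma$.
\end{lemma}

\begin{proof}
Take a minimal $C\subseteq P$ with $C\models r$. Let $V=at(C)-at(r)$, and let $\Sigma$ be the set of types of the atoms in $V$.

Suppose that $C\neq\emptyset$ and $|V|\geq|C|$. Apply Lemma \ref{lem:hall} with $V(t)=at(t)-at(r)$, obtaining $C'\subsetneq C$ and $\phi$. Take a countermodel of $(C',r)$. For each $t\in C-C'$, reset $\phi(t)$ to $0$ if it lies in $pb(t)$, and to $2$ otherwise. This secures $t$ and affects neither $C'$ nor $r$, which contradicts $C\models r$. Hence $|V|\leq c(|P|)$.

Suppose that $a\in V$ has a twin $a'$. By minimality, the rules of $C$ without these atoms have a countermodel. Resetting $a$ to $0$ and $a'$ to $2$ secures the remaining rules, again a contradiction. So $\Sigma\subseteq IS_s(T)$.

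Now assume that the corresponding goal $(P',r')$ of $T'$ has a countermodel $v'$. For an atom $a$ of type $\tau$ in $T$, let $v(a)$ be the maximum of $v'$ on $I_\tau(T')$, or the default value if that set is empty. Then $v$ is admissible. It takes the value $1$ somewhere on $U(r)$, because $IS_n(T')\subseteq IS_n(T)$. Therefore $v$ violates some $t\in C$.

Let $t'$ be the counterpart of $t$. For each atom $a'$ of $t'$, there is an atom $a$ of $t$ with the same type, and $v'(a')\leq v(a)$. So $v'_-(t')=0$ and $v'_h(t')\leq1$. Since $1$ is not a default value, $v'_h(t')=1$. If $a'\in pb(t')$, then $v(a)=2$, so $a\in pb(r)$ or $a\in V$. In the first case $v'(a')=2$ by admissibility. In the second case $a'$ has no twin, so $v'(a')=v(a)=2$. Thus $v'$ violates $t'$, a contradiction.
\end{proof}

\runin{Certificates in ASP}
In ASP we can also describe concisely which independent sets must remain empty. Fix the positions of a goal $(P,r)$, and call a type \emph{regular} if its role in $r$ is not $3$, $6$ or $7$. Thus $r$ is non-tautological iff all atoms have regular types. For a regular type $\tau$, the set $D_r(\tau)$ of admissible values is well defined.

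A \emph{requirement} $\gamma$ assigns a set $\gamma(\tau)\subseteq D_r(\tau)$ to each regular type, and $\emptyset$ to every other type. A valuation \emph{meets} $\gamma$ if some atom, of some type $\tau$, has its value in $\gamma(\tau)$. A type $\tau$, and each atom of that type, \emph{occurs} in $\gamma$ if $\gamma(\tau)\neq\emptyset$.

For $t\in P$ and $j\in\{1,2\}$, let $\gamma_{t,j}(\tau)$ consist of the $x\in D_r(\tau)$ such that, for an atom $a$ of type $\tau$,
\[
(a\in nb(t)\text{ and }x\geq1)\quad\text{or}\quad(a\in h(t)\text{ and }x\geq j)\quad\text{or}\quad(a\in pb(t)\text{ and }x<j).
\]
These requirements correspond to the two implications in Lin's translation \cite{Lin}. They depend on the positions of $t$ and $r$, but not on the tuple. An admissible $v$ fails to meet $\gamma_{t,j}$ iff $v_-(t)=0$ and $v_h(t)<j\leq v_+(t)$. So it satisfies $t$ in ASP iff it meets both $\gamma_{t,1}$ and $\gamma_{t,2}$.

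\begin{definition}[Cores]
A \emph{core} is a pair $(G,\Sigma)$, where $G$ is a set of requirements $\gamma_{t,j}$ and $\Sigma$ is a set of regular types, such that no admissible valuation meets all of $G$ in the tuple that has one atom of each type in $\Sigma$ and no other atoms. With $Z(G)$ the set of types occurring in $G$, put
\[
\Phi(G,\Sigma)=\bigwedge_{\tau\in\Sigma}(|I_\tau|\leq1)\ \wedge\bigwedge_{\tau\in Z(G)-\Sigma}(I_\tau=\emptyset).
\]
\end{definition}

\begin{lemma}\label{lem:core}
In ASP, the following hold.
(i) If $(G,\Sigma)$ is a core, the goal holds in every tuple that satisfies $\Phi(G,\Sigma)$.
(ii) If the goal holds in $T$ and $r$ is non-tautological, then $T$ satisfies $\Phi(G,\Sigma)$ for a core with $\Sigma\subseteq IS_s(T)$ and $|\Sigma|\leq c(|P|)$.
\end{lemma}

\begin{proof}
(i) If the goal fails, a countermodel meets every member of $G$. By $\Phi(G,\Sigma)$, it does so through atoms that have types in $\Sigma$ and have no twins. Copy their values to the tuple in the definition of a core, using default values for absent types. This contradicts that definition.

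(ii) Take a minimal set $G$ of requirements $\gamma_{t,j}$ that no admissible valuation meets simultaneously in $T$. Then $1\leq|G|\leq2|P|$. Let $V$ be the set of atoms of $T$ that occur in $G$.

If $|V|\geq|G|$, take $G'$ and $\phi$ from Lemma \ref{lem:hall}. Some admissible valuation meets all of $G'$. For $\gamma\in G-G'$, reset $\phi(\gamma)$ to a value that meets $\gamma$. These atoms do not occur in $G'$, so all of $G$ is now met, a contradiction. Hence $|V|\leq2|P|-1$.

Each $\gamma_{t,j}(\tau)$ is a union of an initial and a final segment of $D_r(\tau)$. If it is non-empty, it therefore contains the least or the greatest admissible value. If an atom of $V$ had a twin, giving these two values to the twins would meet every requirement in which they occur. The remaining requirements form a proper subset of $G$, so they can be met through the other atoms. This is impossible. The set $\Sigma$ of types of $V$ thus lies in $IS_s(T)$, and $(G,\Sigma)$ is the required core.
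\end{proof}

\subsection{The Main Theorem}

Two \kmn{} tuples are \emph{compatible} if their tautological rules occupy the same positions. The lemmas above combine as follows.

\begin{theorem}\label{thm:main}
Let $T$ be a \kmn{} tuple, in ASP or in \lpmln{}.
\begin{itemize}
\item[(I)] If $T$ is SE, there is $\Sigma\subseteq IS_s(T)$ with
\[
|\Sigma|\leq m\,c(k+n)+n\,c(k+m)
\]
such that a compatible tuple $T'$ is SE whenever $IS_n(T')\subseteq IS_n(T)$ and $|I_\tau(T')|\leq1$ for all $\tau\in\Sigma$.
\item[(II)] If $T$ is not SE, there is a set $W$ of at most $w(\ell)$ atoms such that a compatible tuple $T'$ is not SE whenever $|I_\tau(T')|\geq|I_\tau(T)\cap W|$ for all $\tau$. Moreover, $W$ meets each independent set in at most two atoms, and it meets at most $\lfloor\ell/2\rfloor$ of them in two.
\end{itemize}
\end{theorem}

\begin{proof}
(I) A goal whose rule $r$ is tautological holds in $T'$ by compatibility. For each other goal, take the set supplied by Lemma \ref{lem:mln} or Lemma \ref{lem:core}(ii), and let $\Sigma$ be the union of these sets. In \lpmln{}, Lemma \ref{lem:mln} applies directly. In ASP, every independent set that is empty in $T$ is empty in $T'$. So $T'$ satisfies the formula $\Phi$ of each chosen core, and Lemma \ref{lem:core}(i) applies.

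(II) Take a failing goal $(P,r)$ and a set $W$ as in Lemma \ref{lem:wit}. Some restriction of $T'$ equals $T|W$ up to a renaming of atoms. The counterpart of $r$ is non-tautological, so the goal fails in $T'$ by Lemma \ref{lem:ext}(ii).
\end{proof}

Tuples with the same set $IS_n$ are compatible. Hence part (I) contains Theorem \ref{thm:old}, with the possibly exponential set $IS_s(T)$ replaced by a subset of size $O(s^2)$.

\subsection{Optimality of the Bounds}

We use the following family here and in the next section.

\begin{example}\label{ex:grid}
Let $m,e\geq1$, $d\geq0$ and $k=m+e+d$. Take atoms $f$, $b$ and $p_{ij}$ for $1\leq i\leq m$ and $1\leq j\leq e$, and arbitrary sets $S_1,\dots,S_d$ of atoms $p_{ij}$. Let $K$ consist of
\[
f\vee p_{i1}\vee\dots\vee p_{ie}\quad(i\leq m),\qquad
f\leftarrow p_{1j},\dots,p_{mj}\quad(j\leq e),\qquad
f\leftarrow b,S_q\quad(q\leq d).
\]
Let $N$ be empty, and let $M$ consist of the rules $r_i$ given by $f\leftarrow\{p_{i'j}\mid i'\neq i,\ j\leq e\}$ for $i\leq m$.

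This tuple is SE. A countermodel of $(K,r_i)$ has $v(f)\leq1$, with equality in \lpmln{}, and gives the value $2$ to every $p_{i'j}$ with $i'\neq i$. The rule of row $i$ forces $v(p_{ij})=2$ for some $j$, and then the rule of column $j$ is violated.

Now replace every $p_{ij}$ by one or two copies, which may differ only in their membership in the sets $S_q$. If some $p_{ij}$ has two copies, then $K\not\models r_i$. Indeed, give $f$ the value $1$, give $2$ to one of these copies and to all copies outside row $i$, and give $0$ to every other atom. This secures every rule of $K$.
\end{example}

\begin{proposition}\label{prop:sharp}
The bounds of Theorem \ref{thm:main} have the following properties.
\begin{itemize}
\item[(a)] The bound $w(\ell)$ is optimal for every \kmn{} problem.
\item[(b)] The bound $\lfloor\ell/2\rfloor$ is optimal for every $k$-1-0 problem.
\item[(c)] For $1\leq m<k$, some $k$-$m$-0 tuple requires $|\Sigma|\geq m(k-m)$. So the order $s^2$ is optimal, and the bound $k-1$ for the $k$-1-0 problem of \lpmln{} is exact.
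\item[(d)] In ASP, for $k\geq16$, some $k$-1-0 tuple requires $|\Sigma|\geq2k-16\sqrt k$.
\end{itemize}
\end{proposition}

\begin{proof}
Our examples have no tautological rules. Hence $T|W$ must be non-SE for any $W$ as in (II). In (I), if adding a twin of $a$ destroys SE, then the type of $a$ must belong to $\Sigma$.

(a) Assume $m\geq n$. Let $H=\emptyset$ in ASP and $H=\{f\}$ in \lpmln{}. Let $P$ consist of the rules $H\leftarrow a_i$ for $1\leq i\leq\ell$, and let $r$ have head $H$ and an empty body. If $n=0$, take $K=P$ and fill $M$ with copies of $r$. Otherwise divide $P$ between $K$ and $M$, and fill $N$ with copies of $r$. The rule $r$ entails every rule of $P$, and $P\not\models r$. Any restriction that omits an $a_i$ puts the restricted $r$ into $P$. In \lpmln{}, omitting $f$ makes all rules semi-valid. So every proper restriction is SE.

(b) Let $r$ be the fact $f$. Let $K$ consist of $f\vee p_i\vee p_i'$ and $f\leftarrow p_i,p_i'$ for $1\leq i\leq\lfloor k/2\rfloor$, together with $f\leftarrow b$ if $k$ is odd. The values $v(f)=1$, $v(p_i')=2$ and $v(p_i)=v(b)=0$ give a countermodel. In a restriction that omits $p_i$ or $p_i'$, the two rules with index $i$ entail the restricted $r$. So $W$ contains all these pairs of twins.

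(c) Use Example \ref{ex:grid} with $d=0$.

(d) Put $g=\lfloor\sqrt k\rfloor-3$. For $1\leq i,j\leq g$, take the rules
\begin{gather}
u_{ij}\leftarrow x_j,\nt z_{ij},\qquad \leftarrow z_{i1},\dots,z_{ig},\qquad \leftarrow\nt x_j,\label{eq:g1}\\
\leftarrow u_{1j},\dots,u_{gj},\label{eq:g2}\\
x_j\vee y_j,\qquad y_{j+1}\leftarrow y_j\ \ (j<g),\qquad x_{j+1}\leftarrow y_j\ \ (j<g).\label{eq:g3}
\end{gather}
These are $g^2+6g-2\leq k$ rules. Repeat one of them to obtain a list $K$ of $k$ rules, and let $r$ be the disjunction of all $u_{ij}$.

Suppose that $v$ is a countermodel of $(K,r)$. By \eqref{eq:g3}, $v(x_j)<2$ forces all later $x_{j'}$ to have value $2$. So there is a $j$ with $v(x_{j'})=2$ for all $j'\neq j$. All atoms of $r$ have value at most $1$. Hence the rules \eqref{eq:g1} force, for every $i$, first $v(z_{ij'})\geq1$ for $j'\neq j$, then $v(z_{ij})=0$, and then $v(u_{ij})\geq v(x_j)\geq1$. This violates \eqref{eq:g2}. Thus $K\models r$.

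Now fix $i$ and $j$. Give $x_j$ the value $1$ and every other $x_{j'}$ the value $2$. Give $y_{j'}$ the value $0$ for $j'<j$ and $2$ for $j'\geq j$. In column $j$, give the $z$-atoms $0$ and the $u$-atoms $1$, and do the reverse in the other columns. This admissible valuation violates only the rule \eqref{eq:g2} with index $j$. A twin of $u_{ij}$ with value $0$ repairs the violation. A twin of $z_{ij}$ with value $1$ allows us to lower $u_{ij}$ to $0$, which also repairs it. These atoms have pairwise distinct types, so $|\Sigma|\geq2g^2\geq2k-16\sqrt k$.
\end{proof}

\section{Constructing Exact SE-Conditions}

We now apply the certificates to the \kmn{} problems. After defining three measures of size, we give the constructions and then the lower bounds.

\begin{definition}[Exact SE-Conditions]
A \emph{literal} is a statement $|I_\tau|\geq i$ or $|I_\tau|<i$ with $i\in\{1,2\}$. An \emph{exact SE-condition} for a \kmn{} problem is a Boolean formula in literals that is true precisely on the SE tuples. We measure a disjunctive normal form (DNF) by its number of terms, a conjunctive normal form (CNF) by its number of clauses, and an unrestricted formula by its \emph{length}, the number of literal occurrences.
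\end{definition}

Both the discovered and the clique-simplified conditions of \cite{ZZFW} are DNFs in these literals.

\subsection{Upper Bounds}

For a goal $(P,r)$, let $\mathrm{Taut}(r)$ be the disjunction of $|I_\tau|\geq1$ over the types that are not regular. It states that $r$ is tautological.

\begin{lemma}\label{lem:cnf}
Every \kmn{} problem has an exact CNF with at most $(m+n)8^{s\,w(\ell)}$ clauses, computable in time $2^{O(s^2)}$.
\end{lemma}

\begin{proof}
Enumerate the functions $\mu$ from types to $\{0,1,2\}$ whose values sum to at most $w(\ell)$. Each is described by a list of $w(\ell)$ types, padded with the zero string, so there are at most $8^{s\,w(\ell)}$ of them. For each goal $(P,r)$ that fails in the tuple with $|I_\tau|=\mu(\tau)$, output the clause
\[
\mathrm{Taut}(r)\vee\bigvee_{\mu(\tau)>0}(|I_\tau|<\mu(\tau)).
\]
Each test involves at most $3^s$ valuations. A tuple that falsifies such a clause is non-SE by Lemma \ref{lem:ext}(ii). Every non-SE tuple falsifies one of them by Lemma \ref{lem:wit}.
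\end{proof}

\begin{lemma}\label{lem:dnf}
In ASP, every \kmn{} problem has an exact DNF with $2^{O((m+n)(\ell+1)s)}$ terms, computable in time $2^{O(s^3)}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:core}, a goal holds iff $\mathrm{Taut}(r)$ is true or $\Phi(G,\Sigma)$ is true for a core with $|\Sigma|\leq2\ell$. This is a DNF with at most $8^s+4^\ell8^{2\ell s}$ terms. A candidate core can be tested with at most $3^{2\ell}$ valuations. It remains to distribute the conjunction of the $m+n$ DNFs.
\end{proof}

For the third construction we use a standard universal family of assignments; compare \cite{KS}.

\begin{lemma}\label{lem:formula}
Every \kmn{} problem has an exact SE-condition of length $O(s^4\,48^s)$ that is a conjunction of DNFs.
\end{lemma}

\begin{proof}
Firstly, we describe the countermodels of a goal $(P,r)$ by \emph{systems}. A system consists of permitted values for each regular type and a list of requirements that use only permitted values. In ASP there is one system: all admissible values are permitted, and the requirements are the $\gamma_{t,j}$. In \lpmln{} there is one system for each $A\subseteq P$. It permits all admissible values, except the value $1$ for types that lie in the head of a rule of $P-A$. Its requirements say that some atom of $U(r)$ has value $1$ and, for each $t\in A$, that some atom secures $t$.

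For non-tautological $r$, a valuation is a countermodel iff, for some system, it uses only permitted values and meets all requirements. For the forward direction in \lpmln{}, let $A$ be the set of secured rules. There are at most $2^\ell$ systems, each with at most $2\ell+1$ requirements. Default values are always permitted.

Secondly, call a pair $(\tau,i)$ with $i\in\{1,2\}$ a \emph{slot}, and call a map $\theta$ from slots to $\{0,1,2\}$ a \emph{test}. There are fewer than $(6\cdot8^s)^s$ ways to choose $s$ slots and assign values to them. A family of $L$ independent uniform tests misses a given assignment with probability at most $\exp(-L/3^s)$. By the union bound, some family of $L=O(s^23^s)$ tests extends every assignment to at most $s$ slots.

Thirdly, for a system $\mathcal S$ and a test $\theta$ of this family, put
\[
\Psi(\mathcal S,\theta)=\bigwedge_{\gamma\in\mathcal S}\ \ \bigvee_{(\tau,i):\ \theta(\tau,i)\in\gamma(\tau)}(|I_\tau|\geq i).
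\]
Let $r$ be non-tautological. Suppose that this formula is true. For $i\leq2$, give the $i$-th atom of $I_\tau$, if it exists, the value $\theta(\tau,i)$ when that value is permitted. Give default values to all other atoms. The result is a countermodel. Conversely, suppose that the goal fails. Lemma \ref{lem:wit} gives a failing restriction with at most $s$ atoms and at most two of each type. Take a countermodel of it and a corresponding system. Place its atoms of type $\tau$ in the slots $(\tau,1)$ and $(\tau,2)$, in this order. A test that agrees with their values makes $\Psi$ true.

Hence the conjunction of $\mathrm{Taut}(r)\vee\neg\Psi(\mathcal S,\theta)$ over all goals, systems and tests is exact. By De Morgan's laws, each conjunct is a DNF of length $O(s8^s)$. There are $O(s\cdot2^s\cdot s^23^s)$ conjuncts.
\end{proof}

\subsection{Lower Bounds}

For \kmn{} tuples $T$ and $T'$, let $T\sqcap T'$ and $T\sqcup T'$ be tuples in which each $|I_\tau|$ is the minimum and the maximum, respectively, of its values in $T$ and $T'$. A literal that has the same truth value on $T$ and $T'$ keeps that value on both new tuples. Thus, in an exact condition:
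\begin{itemize}
\item two non-SE tuples cannot falsify the same clause of a CNF if $T\sqcap T'$ is SE;
\item two SE tuples cannot satisfy the same term of a DNF if $T\sqcup T'$ is not SE.
\end{itemize}
This is the fooling-set method, and Lemma \ref{lem:lowmln} encodes its classical example, set disjointness \cite{KN}.

\begin{lemma}\label{lem:lowcnf}
For $k\geq2$, every exact CNF for the $k$-1-0 problem has at least $2^{\lfloor k^2/4\rfloor}$ clauses, and every exact SE-condition for it has length at least $2^{\lceil k/2\rceil}$.
\end{lemma}

\begin{proof}
Put $e=\lfloor k/2\rfloor$, and choose $S_1,\dots,S_{k-e}\subseteq\{a_1,\dots,a_e\}$. Let $K$ consist of $f\leftarrow a_i$ for $i\leq e$ and $f\leftarrow b,S_j$ for $j\leq k-e$. Let $r$ be the fact $f$. Each of these $2^{e(k-e)}$ tuples is non-SE, as is seen by giving $f$ the value $1$ and all other atoms $0$.

For two different choices, some $a_i$ has different types. In the meet of the two tuples, the $i$-th rule then has an empty body and equals $r$. So the meet is SE, which proves the first claim.

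Deleting $a_1$ makes any of the tuples SE and changes only the independent set of $a_1$. An exact condition must therefore mention each of the $2^{k-e}$ possible types of $a_1$.
\end{proof}

\begin{lemma}\label{lem:lowdnf}
For $1\leq m<k$, every exact DNF for the $k$-$m$-0 problem has at least $2^{m\lfloor(k-m)^2/4\rfloor}$ terms.
\end{lemma}

\begin{proof}
Take $e=\lceil(k-m)/2\rceil$ and $d=\lfloor(k-m)/2\rfloor$ in Example \ref{ex:grid}. The choices of $S_1,\dots,S_d$ give $2^{med}$ SE tuples. For two different choices, some $p_{ij}$ has different types, so the join contains two copies of it. By the example, the join is not SE.
\end{proof}

\begin{lemma}\label{lem:lowmln}
In \lpmln{}, for $k\geq4$, every exact DNF for the $k$-1-0 problem has at least $2^{2^e}-2$ terms, where $e=\lfloor k/2\rfloor-1$.
\end{lemma}

\begin{proof}
For non-empty $A,B\subseteq\{0,1\}^e$, take the atoms $p_1,\dots,p_e$ and the set of atoms
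\[
U=\{a_\sigma\mid\sigma\in A\}\cup\{b_\sigma\mid\sigma\in B\}.
\]
Let $U_{i,x}$ consist of the atoms of $U$ whose index has $i$-th bit $x$. Define $T(A,B)$ by taking $r=\bigvee U$ and letting $K$ consist of
\begin{gather}
p_i\vee\bigvee U_{i,1},\qquad \bigvee U_{i,0}\leftarrow p_i\qquad(1\leq i\leq e),\label{eq:d1}\\
\bigvee_{\sigma\in A}a_\sigma\leftarrow\nt\{b_\sigma\mid\sigma\in B\},\qquad
\bigvee_{\sigma\in B}b_\sigma\leftarrow\nt\{a_\sigma\mid\sigma\in A\}.\label{eq:d2}
\end{gather}
Repeat the last rule if $k$ is odd. We claim that $T(A,B)$ is SE iff $A\cap B=\emptyset$.

A countermodel is at most $1$ on $U$ and equals $1$ somewhere on $U$. By \eqref{eq:d2}, it equals $1$ on some $a_\sigma$ and on some $b_\rho$. If $\sigma_i\neq\rho_i$, both rules \eqref{eq:d1} with index $i$ have a head atom of value $1$. Only $p_i$ can secure them, and no value of $p_i$ secures both. So $\sigma=\rho\in A\cap B$.

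Conversely, let $\sigma\in A\cap B$. Give $a_\sigma$ and $b_\sigma$ the value $1$, give $p_i$ the value $2\sigma_i$, and give $0$ to all other atoms. Every rule of $K$ with a head atom of value $1$ is secured. This proves the claim.

The atoms have pairwise distinct types, which do not depend on $A$ and $B$. Hence
\[
T(A,B)\sqcup T(A',B')=T(A\cup A',B\cup B').
\]
The $2^{2^e}-2$ tuples in which $B$ is the complement of $A$ are SE, and the join of any two of them is not.
\end{proof}

\begin{theorem}\label{thm:size}
The minimum size of an exact SE-condition, maximized over the \kmn{} problems with $k+m+n=s$, grows as follows.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
& DNF & CNF & Unrestricted formula\\
\hline
ASP & $2^{\Theta(s^3)}$ & $2^{\Theta(s^2)}$ & $2^{\Theta(s)}$\\
\lpmln{} & $2^{2^{\Theta(s)}}$ & $2^{\Theta(s^2)}$ & $2^{\Theta(s)}$\\
\hline
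\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Theorem \ref{thm:old} gives a DNF with at most $3^{8^s}$ terms for \lpmln{}. The other upper bounds are Lemmas \ref{lem:cnf}--\ref{lem:formula}. For the lower bounds, use Lemmas \ref{lem:lowcnf} and \ref{lem:lowmln} with $k=s-1$, and Lemma \ref{lem:lowdnf} with $m=\lfloor s/4\rfloor$ and $k=s-m$.
\end{proof}

No tuple used in the three lower-bound proofs has a semi-valid rule. The lower bounds therefore persist when such rules are excluded, as they are in the improved search of \cite{ZZFW}.

\section{SE-Conditions of \kmn{} Problems in \lpmln{}}

This section concerns \lpmln{} only. We first solve the 2-1-0 problem, and then discuss the general questions raised by the experiments of \cite{ZZFW}.

\subsection{The 2-1-0 Problem}

Fix a rule $r$, write $U=U(r)$, and define
\[
E(t)=\bigl(pb(t)-pb(r)\bigr)\cup\bigl(nb(t)-nb(r)\bigr)\cup\bigl(h(t)-(h(r)\cup nb(r))\bigr).
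\]
For non-tautological $r$, these are exactly the atoms that secure $t$ at some admissible value.

\begin{theorem}\label{thm:210}
The \lpmln{} programs $\{t_1,t_2,r\}$ and $\{t_1,t_2\}$ are semi-strongly equivalent iff $r$ is semi-valid or, for some ordering $(t,t')$ of $t_1$ and $t_2$, one of the following holds:
\begin{itemize}
\item[(a)] $E(t)=\emptyset$ and $U\subseteq h(t)$;
\item[(b)] $E(t)=\emptyset$, $E(t')\subseteq(U\cap h(t))-pb(t')$, and $U\subseteq h(t)\cup h(t')$;
\item[(c)] $E(t)=E(t')=\{p\}$ for an atom $p$ with roles $4,2,0$ in $t,t',r$, and $U\subseteq h(t)\cap h(t')$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume that $r$ is not semi-valid. For sufficiency, let $v$ be admissible and equal to $1$ somewhere on $U$. Under (a), it violates $t$. Under (b), it violates $t$ unless it is $0$ on $U\cap h(t)$. In that event $t'$ is not secured and has a head atom of value $1$, so $t'$ is violated. Under (c), both rules have a head atom of value $1$, and $p$ cannot secure both.

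For necessity, assume $\{t_1,t_2\}\models r$. For $u\in U$, let $v^u$ give $u$ the value $1$ and all other atoms their default values. Two observations follow from the definitions, for either rule $t$. Every atom of $E(t)\cap U$ secures $t$ at the value $1$. Every atom of $E(t)$ outside $U-pb(t)$ secures $t$ at an admissible value in $\{0,2\}$.

\textbf{Case 1: $E(t)=\emptyset$ for one of the rules.} Suppose that (a) fails for $t$. For each $u\in U-h(t)$, the valuation $v^u$ satisfies $t$ and so violates $t'$. Hence $u\in h(t')$ and $u\notin E(t')$. Fix such a $u$. If some $a\in E(t')$ were outside $U-pb(t')$, we could change $v^u$ at $a$ to a value in $\{0,2\}$ that secures $t'$, obtaining a countermodel. So (b) holds.

\textbf{Case 2: $E(t_1)$ and $E(t_2)$ are non-empty.} Consider the admissible valuations that equal $1$ on all of $U$. None of them secures both rules, but each atom of $E(t_i)$ secures $t_i$ under one of them. Values of distinct atoms can be chosen independently, so $E(t_1)=E(t_2)=\{p\}$ for some $p$. These valuations agree on $at(r)$, so $p\notin at(r)$.

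The value $1$ secures a rule at every non-zero role except $4$, and the value $2$ does so at every non-zero role except $2$. Hence $p$ has role $4$ in one rule $t$ and role $2$ in the other rule $t'$. For $u\in U$, the valuation $v^u$ secures $t'$, so it violates $t$, which gives $u\in h(t)$. Changing the value of $p$ to $2$ gives $u\in h(t')$ in the same way. So (c) holds.
\end{proof}

Table 4 of \cite{ZZFW} bounds the number of 2-1-0 SE-conditions in its search space from above. Theorem \ref{thm:210} shows that this bound is the exact value.

\begin{corollary}
Up to renaming of atoms, there are exactly $249\,913\,344$ SE singleton 2-1-0 tuples in \lpmln{} that have no semi-valid rule and use only the roles $0,1,2,4$.
\end{corollary}

\begin{proof}
For a fixed ordering, (a) allows the pairs of roles $00,01,02,11,22,41,44$ in $(t,r)$, and hence $7\cdot4-1=27$ types. Four of them have role $4$ in $r$, seven have role $4$ in $t'$, and one has both. Excluding semi-valid rules leaves $2^{27}-2^{23}-2^{20}+2^{17}$ tuples.

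There are $9+4=13$ types whose atoms lie outside $U\cup E(t)\cup E(t')$. They are optional in all the remaining counts, where types are written in the order $t,t',r$. If (a) holds for both orderings, the only further type is $444$, which is required. This gives $2^{13}$ tuples.

Now suppose that (a) holds for neither ordering. Under (b) with $E(t')=\emptyset$, the types $404$ and $044$ are required and $444$ is optional, giving $2^{14}$ tuples in total. Under (b) with $E(t')\neq\emptyset$, the types $414$ and $044$ are required and $404$ and $444$ are optional, giving $2^{15}$ tuples per ordering. Under (c), the types $420$ and $444$ are required, giving $2^{13}$ tuples per ordering. The total is
\[
2(2^{27}-2^{23}-2^{20}+2^{17})-2^{13}+2^{14}+2\cdot2^{15}+2\cdot2^{13}=249\,913\,344.\qedhere
\]
\end{proof}

\subsection{Discussion}

\runin{Minimal Non-SE-Conditions}
The first fact in \cite[Section 5.3]{ZZFW} concerns singleton non-SE-conditions without semi-valid rules. In the verified problems, the largest minimal such condition has $k+m+n$ non-empty independent sets. This holds in general.

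\begin{theorem}\label{thm:fact}
In \lpmln{}, every non-SE \kmn{} tuple without semi-valid rules has a restriction to at most $k+m+n$ atoms that is non-SE and has no semi-valid rule. For every \kmn{} problem, some singleton tuple needs $k+m+n$ atoms.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:wit} to a failing goal. At most $s-|W|$ rules $t$ of the tuple have $U(t)\cap W=\emptyset$. For each of them, add one atom of $U(t)$ to $W$. The restriction to the enlarged set has at most $s$ atoms and no semi-valid rule. It is non-SE by Lemma \ref{lem:ext}(ii).

For the second claim, take $s$ facts on distinct atoms. This tuple is non-SE, and deleting any atom creates a semi-valid rule.
\end{proof}

\runin{Singleton Constraints}
An SE-condition in \cite{ZZFW} prescribes $IS_n$ and $IS_s$, and it is most general if $IS_s$ cannot be made smaller. The second fact there says that a type constrained to be a singleton in some most general SE-condition is already so constrained in one with only two non-empty independent sets. Semi-valid rules are again excluded. This fails with four rules.

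\begin{example}
Consider the 3-1-0 tuple with
\[
K=\langle\, f\vee p,\quad f\vee q\leftarrow p,\quad f\leftarrow q\,\rangle,\qquad M=\langle f\rangle.
\]
It is SE, since $v(f)=1$ forces $v(p)=2$ and then $v(q)=2$, which violates the third rule. With a twin $p'$ of $p$, the values $v(f)=1$, $v(p')=2$ and $v(p)=v(q)=0$ give a countermodel. By Lemma \ref{lem:ext}(ii), every SE-condition with these three non-empty sets therefore requires $I_{4200}$, the set of $p$, to be a singleton.

Now take any 3-1-0 tuple without semi-valid rules that has just two non-empty independent sets, one of which is $I_{4200}$. Its third and fourth rules both equal the disjunction of the other set. So it is SE for all positive cardinalities of the two sets, and its most general SE-condition has no singleton constraint.
\end{example}

\runin{Dropping Several Constraints}
Algorithm 1 of \cite{ZZFW}, and the corollary in Section 4.1 on which it rests, drop all singleton constraints that can be dropped individually. This is not sound in general. The rules $f\vee p$, $f\leftarrow p$, $f\vee q$ and $f\leftarrow q$ entail $f$. They still do if a twin is added to $p$ alone or to $q$ alone, but not if twins are added to both.

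Theorem \ref{thm:main}(II) supplies a correct test. Let $T$ be an SE singleton tuple and $J\subseteq IS_s(T)$. Adding a twin for every type in $J$ preserves SE iff doing so for each subset of $J$ with at most $\lfloor\ell/2\rfloor$ members preserves SE. By Proposition \ref{prop:sharp}(b), smaller subsets do not suffice in general. Individual tests are sound for $\ell\leq3$, which covers all the experiments of \cite{ZZFW}.

\section{Comparison with Earlier Approaches}

Firstly, we compare our results with those of Zhang et al.\ \cite{ZZFW}, from whom the notion of independent set is taken. Theorem \ref{thm:old} reduces a tuple to at most $2(8^s-1)$ atoms and retains all its singleton constraints. Theorem \ref{thm:main} needs at most $s$ atoms for a negative answer and $O(s^2)$ singleton constraints for a positive one. Their basic algorithm examines $2^{8^s-1}$ conditions, whereas Lemma \ref{lem:cnf} produces an exact condition in time $2^{O(s^2)}$. The transformations they study have the same preservation properties in ASP and \lpmln{}. Theorem \ref{thm:size} shows that the two formalisms nevertheless differ by an exponential in the size of their disjunctive conditions.

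Secondly, we compare with Lin and Chen \cite{LC}, who introduced restriction to a small set of witnesses for these problems. Their Theorem 3 concerns a syntactic property given by a first-order sentence $\exists x_1\dots\exists x_q\forall\vec y\,Q$ over atoms, with $Q$ quantifier-free. It says that such a property is sufficient for strong equivalence in ASP if it is sufficient on tuples with at most $\max(q+2\ell,1)$ atoms.

Our results lower this number to $\max(q+\ell,1)$. Given a non-SE tuple with the property, restrict it to the $q$ existential witnesses together with the set $W$ of Lemma \ref{lem:wit}, keeping one atom of the language if this set is empty. The property survives because its remaining quantifiers are universal. Non-equivalence survives by Lemma \ref{lem:ext}(ii). The same argument gives $q+\ell+1$ for \lpmln{}. Theorem \ref{thm:210} is the \lpmln{} counterpart of their solution of the 2-1-0 problem for ASP.

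\section{Conclusion}

We have strengthened the independent-set theorem for strong equivalence in ASP and semi-strong equivalence in \lpmln{} by bounding the certificates of both answers. The certificates give exact conditions for all \kmn{} problems, and we determined their worst-case size in three formats up to a constant factor in the top exponent. For \lpmln{}, we also solved the 2-1-0 problem and decided whether the two facts observed in \cite{ZZFW} hold in general.

Some quantitative questions remain open. For the $k$-1-0 problem of ASP with $k\geq16$, the worst-case number of singleton constraints lies between $2k-16\sqrt k$ and $2k-1$, and we do not know its exact value. The constants in the exponents of Theorem \ref{thm:size} are not determined. Our results also do not cover the equivalences of \lpmln{} that take weights into account.

\end{document}
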